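# A formulation with bounded gap for the capacitated dispersion problem under two metrics

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the capacitated dispersion problem when the open facilities must be far apart in two given metrics at once. The distance matrix is then the entrywise minimum of two metrics and may violate the triangle inequality arbitrarily. A formulation of polynomial size is shown to have an LP bound within an absolute constant factor, $2^{18}$, of the optimal value. Its optimal solutions are rounded, in expected polynomial time, to sets that attain this factor and cover the whole demand. Both guarantees follow from an extension of König's edge-coloring theorem from bipartite graphs to pairs of metrics. With three metrics, approximation within any constant factor is $\mathcal{NP}$-hard. For a single metric, the factor $2^{18}$ is also obtained under lower and upper quotas on any number of disjoint groups of nodes. The constant has not been optimized, and the results are theoretical.

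**KEYWORDS**

approximation algorithm, dispersion problem, extended formulation, integer decomposition, integrality gap, location science, valid inequalities

## 1 | INTRODUCTION

In a max-min dispersion problem, one chooses a subset of a finite set so that its two closest elements are as far apart as possible. Such problems model the location of facilities that endanger or compete with each other, as well as the selection of varied samples from data; see [17] for a survey. In the $p$-dispersion problem [14], the subset must have $p$ elements. In the capacitated dispersion problem (CDP), introduced in [22], the elements have capacities and the subset must cover a demand.

What can be guaranteed depends on the distances. If they form a metric, greedy methods attain a factor of 2 for both problems. Improving on this factor is $\mathcal{NP}$-hard, and so is attaining any constant factor for arbitrary distances [21, 22]. Landete, Peiró, and Yaman [15] compared and strengthened three families of CDP formulations that allow arbitrary distances. The best LP bounds in their Table 1 are still more than 2.5 times the optimal values. They close by pointing to further constraints on the nodes and to the kinship with the $p$-center problem. This raises a basic question: for which distances, and under which further constraints, can a formulation of polynomial size have a bound within a constant factor of the optimum?

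The closest earlier work concerns one metric, unit capacities, and quotas on $m$ disjoint groups, a case known as fair max-min diversification. Factors of $3m-1$ and $m+1$ were obtained in [20] and [1], respectively, and the latter paper introduced an LP with one inequality per ball. A factor of 4 is attained in polynomial time for constant $m$ in [4]. In [18], the ball LP is shown to have gap exactly 4, by a rounding whose running time is exponential in the number of selected points. That rounding comes from the theory of independent transversals, for which weighted and coloring results appear in [2, 10]. These arguments exchange one member of a group for another and rely on the groups being disjoint. On the min-max side, the $p$-center problem admits a factor of 3 under two metrics and is inapproximable under three [6]. There, each metric can be reduced to disjoint balls by discarding clients. In a dispersion problem, discarding nodes may make the demand impossible to cover.

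In this work, we are given a set $V$ of $n$ nodes, positive capacities $c_i$, a demand $B$, and two metrics $d^1$ and $d^2$ on $V$. We consider the CDP

$$\mathrm{OPT}=\max\Big\{\min_{i,j\in S:\,i\ne j} d_{ij}\;:\;S\subseteq V,\ \sum_{i\in S}c_i\ge B\Big\},\qquad d_{ij}=\min\{d^1_{ij},d^2_{ij}\}.$$

The metrics may be rescaled separately to reflect their relative importance. This version arises in the context of:

- Protection against two kinds of common failure, as when data centers should be distant both geographically and in the power network.
- Sample selection, when every two chosen items should differ in each of two families of attributes.
- Side constraints on the nodes, since a second metric can express regional quotas and service requirements.

Let $\Gamma=2^{18}$. Our main result (Theorem 1) implies the following statement. If every open ball of radius $D/2$, in either metric, contains at most $q$ nodes, then $V$ can be partitioned into $q$ sets within which all distances, in both metrics, are at least $D/\Gamma$. The theorem allows nodes to have multiplicities, and nothing is lost in the number of sets. This yields a formulation with gap at most $\Gamma$ and a randomized $\Gamma$-approximation that covers the demand in full (Theorem 2). To our knowledge, no constant factor was known for two general metrics, even with unit capacities and even for estimating the optimal value. For one metric with quotas, our constant is much worse than those in [4, 18], but it allows capacities and needs expected polynomial time for any number of groups and selected nodes.

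The proof starts from a simple observation. If a fractional solution has a small common denominator, the ball inequalities leave no room for a long chain of close nodes in its support, and both metrics reduce to partitions. We reach this situation by repeatedly splitting the solution in two. Where the solution is concentrated, the split is exact, as in the Euler partitions of [9]. Elsewhere it is random and controlled by the local lemma, as in Alon's work on strong colorings [3]. We also use the digit-by-digit rounding of [16], and our last step resembles the clustering and flow methods of [1, 20]. The new ingredient is a geometric decomposition that makes the exact and random splits compatible.

Section 2 gives notation and the limits of what can be expected. Section 3 presents the formulation and its rounding. Section 4 treats quotas, covering, and partitions, and Section 5 lists open questions.

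## 2 | GENERAL RESULTS

All data are rational. Unless stated otherwise, a metric may vanish on distinct nodes. For a vector $x$ and $A\subseteq V$, we write $x(A)=\sum_{i\in A}x_i$. We assume that $c_i<B\le c(V)$ for all $i\in V$, so that feasible sets exist and have at least two nodes. The index $h$ always ranges over $\{1,2\}$, and

$$V_h(i,r)=\{j\in V:d^h_{ij}<r\}$$

is an open ball. A set $S$ is *$D$-dispersed* if $d_{ij}\ge D$ for all distinct $i,j\in S$. Let $X(D)$ be the convex hull of the incidence vectors of the $D$-dispersed sets, including the empty set. Let $P(D)$ be the set of $x\in[0,1]^V$ that satisfy the ball inequalities of [1] in both metrics:

$$x(V_h(i,D/2))\le 1,\qquad \forall i\in V,\ h\in\{1,2\}. \tag{1}$$

**Proposition 1.** $X(D)\subseteq P(D)$.

*Proof.* Two nodes of $V_h(i,D/2)$ are at $d^h$-distance less than $D$, so a $D$-dispersed set contains at most one of them. ■

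**Example 1.** Let $V$ be the edge set of a bipartite graph. Set $d^h_{ij}=0$ if edges $i$ and $j$ share their end on side $h$, and $d^h_{ij}=1$ otherwise. The 1-dispersed sets are the matchings, and $P(1)$ is the matching polytope. Moreover, $\mathrm{OPT}>0$ if and only if some matching has capacity at least $B$. Thus, a method with any finite guarantee must solve weighted bipartite matching exactly.

The same encoding shows that we cannot go beyond two metrics. A corresponding result for center problems is in [6].

**Proposition 2.** *If $d$ is the minimum of three given metrics, it is $\mathcal{NP}$-hard to distinguish $\mathrm{OPT}=1$ from $\mathrm{OPT}=2^{-n}$, even with unit capacities.*

*Proof.* Take an instance of three-dimensional matching [13] with $n$ triples and ground sets of size $B$, where $2\le B\le n$. Create one node per triple. For $g=1,2,3$, let the $g$th distance between distinct triples be $2^{-n}$ if they share their $g$th element, and 1 otherwise. These are metrics. The optimal value is 1 if there are $B$ disjoint triples, and $2^{-n}$ otherwise. ■

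We use the following published results.

- **(F1)** The edges of a bipartite multigraph of maximum degree at most $q$ can be partitioned into $q$ matchings in polynomial time (König; see [23]).
- **(F2)** Suppose that the rows of a 0-1 matrix form two classes, and each column has at most one 1 in each class. Then the matrix is totally unimodular and remains so when unit rows are appended (see [23]).
- **(F3)** A sum of at most $q$ independent uniform signs exceeds $\lambda$ in absolute value with probability at most $2\exp(-\lambda^2/(2q))$ [12].
- **(F4)** Consider $N$ events determined by independent random variables. Suppose that each has probability at most $\pi$ and shares variables with at most $\Delta\ge1$ others. If $e\pi(\Delta+1)\le1$, repeatedly resampling the variables of an event that occurs leads to an outcome in which none occurs. The expected number of resamplings is at most $N/\Delta$ [19].

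## 3 | FORMULATION AND ROUNDING PROCEDURE

We first state the formulation. We then develop the three steps of the rounding and combine them to bound its gap.

### 3.1 | Ball formulation

Let $D_1<\cdots<D_K$ be the distinct values of $d_{ij}$ with $i\ne j$. Variable $z_k$ is 1 if the required dispersion is $D_k$, and $x_{ik}$ is 1 if, in addition, node $i$ is open. The usual disjunctive construction [5] gives

$$\max\ \sum_{k=1}^K D_kz_k, \tag{2}$$

$$\text{s.t.: }\ \sum_{k=1}^K z_k=1, \tag{3}$$

$$\sum_{i\in V}c_ix_{ik}\ge Bz_k,\qquad \forall k, \tag{4}$$

$$x_{ik}+x_{jk}\le z_k,\qquad \forall k,\ \forall i\ne j: d_{ij}<D_k, \tag{5}$$

$$\sum_{j\in V_h(i,D_k/2)}x_{jk}\le z_k,\qquad \forall i,h,k, \tag{6}$$

$$x_{ik}\le z_k,\quad x_{ik},z_k\in\{0,1\},\qquad \forall i,k. \tag{7}$$

By Proposition 1, the solutions with $z_k=1$ are exactly the $D_k$-dispersed sets that cover the demand, so the formulation is correct. It has $O(n^3)$ variables and $O(n^4)$ constraints. Let $\mathrm{LP}$ denote the optimal value of its linear relaxation.

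*Remark 1.* Setting $x_i=\sum_kx_{ik}$ and $u_k=z_1+\cdots+z_k$ maps this relaxation into that of the basic telescopic formulation of [15] and preserves the objective value.

**Example 2.** Take nine nodes in three triples, unit capacities, and $B=4$. In both metrics, let distinct nodes be at distance $\varepsilon\in(0,1/2)$ within a triple and 1 otherwise. Then $\mathrm{OPT}=\varepsilon$. The vector with all entries $1/2$ covers the demand and satisfies $x_i+x_j\le1$ for all pairs. Hence, the basic Kuby, edge, and telescopic relaxations of [15] have value at least 1, and their gap is unbounded. In contrast, (4) and (6) force $z_2=0$, so $\mathrm{LP}=\varepsilon$.

### 3.2 | Zones and light nodes

Fix $D>0$, a positive integer $\bar q$, and $\bar y\in\mathbb Z^V_+$ such that $\bar x=\bar y/\bar q$ belongs to $P(D)$. Let $\rho=2^{15}$, and scale the distances so that $D=8\rho=\Gamma$. Then

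$$\bar x(V_h(i,4\rho))\le1,\qquad\forall i,h. \tag{8}$$

Our goal is to write $\bar y$ as a sum of $\bar q$ incidence vectors of 1-dispersed sets.

The following definitions are made separately for each $h$. Among the nodes $a$ with $\bar x(V_h(a,\rho))>1/2$, choose a maximal family whose balls $V_h(a,\rho)$ are pairwise disjoint. For each chosen node $a$, define its *core*, *zone*, and *ring* as

$$C_a=V_h(a,\rho),\qquad Z_a=V_h(a,2\rho),\qquad R_a=Z_a\setminus C_a.$$

A node is *$h$-free* if it lies in no zone of metric $h$. A node $i$ is *$h$-light* if $V_h(i,\rho)$ meets no core of metric $h$. For an $h$-light node $i$, let $F_h(i)$ be the set of $h$-free nodes in $V_h(i,\rho)$. Let $L_h(i)$ be the union of $V_h(i,\rho)$ and the rings of metric $h$ that it meets. All these sets remain fixed throughout the rounding.

**Proposition 3.** *The following hold for each metric $h$.*

- *(a) Nodes in different zones are at $d^h$-distance at least $\rho$. In particular, the zones are disjoint.*
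- *(b) Every $h$-free node is $h$-light.*
- *(c) If $i$ is $h$-light, then $L_h(i)$ is the disjoint union of $F_h(i)$ and at most one ring, and $\bar x(L_h(i))\le1/2$.*

*Proof.* The cores are disjoint and each has $\bar x$-value greater than $1/2$. By (8), no ball of radius $4\rho$ contains two of them.

If $i\in Z_a$, $j\in Z_b$, and $d^h_{ij}<\rho$, then $C_a\cup C_b\subseteq V_h(i,4\rho)$, so $a=b$. This proves (a). If $V_h(i,\rho)$ meets $C_a$, then $i\in Z_a$, which proves (b).

Let $i$ be $h$-light. If $V_h(i,\rho)$ meets $Z_a$, then $d^h_{ia}<3\rho$ and $C_a\subseteq V_h(i,4\rho)$. Thus, $V_h(i,\rho)$ meets at most one zone, which gives the first part of (c). If it meets none, then $L_h(i)=V_h(i,\rho)$, and the bound follows from the maximality of the chosen family. If it meets $Z_a$, then $L_h(i)$ and $C_a$ are disjoint subsets of $V_h(a,4\rho)$. Hence, $\bar x(L_h(i))\le1-\bar x(C_a)<1/2$. ■

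The zones may have no slack, so their inequalities must be preserved exactly. The sets $L_h(i)$ have slack, which we spend gradually. Define

$$\beta(q)=\min\{1,\ \tfrac12+21q^{-2/5}\}.$$

For $q\ge2^{14}$, we have $q^{2/5}>48$, so the second term attains the minimum. We call $y\in\mathbb Z_+^V$ *$q$-admissible* if

$$y(Z)\le q\qquad\text{for every zone $Z$ of either metric,} \tag{9}$$

$$y(L_h(i))\le\beta(q)\,q\qquad\text{for every $h$ and every $h$-light $i$ with $y_i>0$.} \tag{10}$$

By (8) and Proposition 3(c), $\bar y$ is $\bar q$-admissible. Admissible vectors with small $q$ can be decomposed directly.

**Proposition 4.** *If $q\le\rho$, every $q$-admissible vector $y$ is a sum of $q$ incidence vectors of 1-dispersed sets. These sets can be found in polynomial time.*

*Proof.* Let $G_h$ be the graph on $\{i:y_i>0\}$ in which distinct nodes $i,j$ are adjacent if $d^h_{ij}<1$. We claim that $y(Q)\le q$ for every component $Q$ of $G_h$.

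Suppose that $Q$ contains an $h$-light node $i$. If $|Q|>q$, then $Q$ has a connected subset of $q+1$ nodes containing $i$. These nodes are at $d^h$-distance less than $q\le\rho$ from $i$, so $y(L_h(i))\ge q+1$, contrary to (10). Thus, $|Q|\le q$. It follows that $Q\subseteq V_h(i,\rho)$, and (10) gives the claim.

Otherwise, every node of $Q$ lies in a zone of metric $h$, by Proposition 3(b). By Proposition 3(a), adjacent nodes of $Q$ lie in the same zone. Hence, $Q$ is contained in one zone, and (9) gives the claim.

Now form a bipartite multigraph whose sides are the components of $G_1$ and those of $G_2$. Each node $i$ with $y_i>0$ contributes $y_i$ parallel edges between its two components. The maximum degree is at most $q$, so (F1) partitions the edges into $q$ matchings. The nodes of a matching lie in distinct components of both graphs, and therefore form a 1-dispersed set. ■

### 3.3 | Splitting an admissible vector

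We next show how to divide a set of nodes almost evenly. The error bound must be independent of $n$, which is why (10) is imposed only at nodes of the support.

**Proposition 5.** *Let $q\ge\rho$ and $T\subseteq W\subseteq V$. Suppose that $|W\cap V_h(i,\rho)|\le q$ for every $h$ and every $h$-light $i\in W$. In expected polynomial time, one can find a vector $\chi$, with entries $\pm1$ on $T$ and 0 elsewhere, such that*

- *$|\chi(Z)|\le1$ for every zone $Z$;*
- *$|\chi(L_h(i))|\le3q^{3/5}+1$ for every $h$ and every $h$-light $i\in W$.*

*Proof.* For each $h$, construct a matching $M_h$ on $T$ as follows. In every zone of metric $h$, first pair the nodes of $T$ in its ring until at most one remains. Then pair the remaining nodes of $T$ in the zone until at most one remains.

The components of the multigraph $(T,M_1\cup M_2)$ are paths, possibly with a single node, and even cycles. Each component has two signings in which paired nodes have opposite signs. Choose one of them uniformly and independently for each component. For every outcome, $|\chi(Z)|\le1$ for all zones and $|\chi(R)|\le1$ for all rings. By Proposition 3(c), it suffices to avoid the events

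$$E_{hi}:\quad|\chi(F_h(i))|>3q^{3/5},\qquad i\in W\text{ $h$-light}.$$

Call a pair $(j,h)$ with $j\in T$ *exposed* if $M_h$ does not cover $j$. This holds whenever $j$ is $h$-free. A component with $s$ nodes has $2s$ pairs $(j,h)$ and at least $s-1$ edges, each of which covers two pairs. Thus, it has at most two exposed pairs.

Suppose that these are $(j,h)$ and $(j',h)$, with the same $h$. Then the other matching covers the component, so its signs sum to zero. The signs of its nodes covered by $M_h$ also sum to zero. Hence, $\chi_j+\chi_{j'}=0$.

Consequently, each component contributes either zero or a uniform sign to $\chi(F_h(i))$. At most $q$ components meet $F_h(i)$. By (F3),

$$\Pr(E_{hi})\le2\exp(-4.5\,q^{1/5}).$$

The choice made in a component affects $E_{hi}$ only if the component contains an $h$-free node $j\in V_h(i,\rho)$. There are at most two possible pairs $(j,h)$ in the component. For each of them, $j$ is $h$-light and belongs to $W$, so there are at most $q$ possible nodes $i\in W\cap V_h(j,\rho)$. Each component therefore affects at most $2q$ events, and each event shares variables with at most $\Delta=2q^2-1$ others.

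The condition of (F4) becomes

$$4.5\,q^{1/5}\ge\ln(4e)+2\ln q.$$

At $q=2^{15}$, the left-hand side is 36 and the right-hand side is less than 24. Their difference increases for larger $q$. There are at most $2n$ events, each easy to test, so (F4) completes the proof. ■

**Proposition 6.** *Let $q>\rho$, $q_1=\lfloor q/2\rfloor$, and $q_2=\lceil q/2\rceil$. Every $q$-admissible vector $y$ can be written, in expected polynomial time, as $y=y^1+y^2$, where $y^\ell$ is $q_\ell$-admissible for $\ell=1,2$.*

*Proof.* Let $W=\{i:y_i>0\}$. By (10), this set satisfies the hypothesis of Proposition 5. Put $v=(q_1/q)y$ and $t=\lceil\log_2n\rceil$. Call a set *basic* if it is a singleton or a zone.

Each node lies in at most one zone of each metric. By (F2), we can find in polynomial time an integer vector $v^t$ such that $\lfloor2^tv(A)\rfloor\le v^t(A)\le\lceil2^tv(A)\rceil$ for every basic set $A$. We construct integer vectors $v^{t-1},\dots,v^0$ while maintaining

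$$2^s\lfloor v(A)\rfloor\le v^s(A)\le2^s\lceil v(A)\rceil\qquad\text{for every basic set }A. \tag{11}$$

This holds for $s=t$. Given $v^s$ with $s\ge1$, let $T$ be the set of nodes at which it is odd. By (11), $T\subseteq W$. Apply Proposition 5 and set

$$v^{s-1}=(v^s+\chi)/2.$$

For a basic set $A$, the number $v^{s-1}(A)$ is an integer within $1/2$ of $v^s(A)/2$. Hence, (11) holds for $s-1$.

Let $y^1=v^0$ and $y^2=y-y^1$. For every basic set $A$, the value $y^\ell(A)$ is obtained by rounding $(q_\ell/q)y(A)$ up or down. Thus, $y^\ell$ is nonnegative, vanishes outside $W$, and satisfies $y^\ell(Z)\le q_\ell$ for all zones.

It remains to verify (10). Let $L=L_h(i)$ for an $h$-light node $i\in W$. We have $|v^t(L)/2^t-v(L)|\le n/2^t\le1$. Passing from $v^s/2^s$ to $v^{s-1}/2^{s-1}$ adds $\chi/2^s$. Summing over $s$ gives, for both values of $\ell$,

$$\Big|y^\ell(L)-\frac{q_\ell}{q}\,y(L)\Big|\le3q^{3/5}+2\le3.01\,q^{3/5}.$$

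Since $0.49q\le q_\ell\le0.51q$ and $q_\ell\ge2^{14}$, we obtain

$$\frac{y^\ell(L)}{q_\ell}\le\beta(q)+6.2\,q^{-2/5}=\frac12+27.2\,q^{-2/5}\le\frac12+21\,q_\ell^{-2/5}=\beta(q_\ell).$$

The last inequality uses $0.51^{-2/5}>1.3$. ■

### 3.4 | The decomposition and the gap

We now return to the original scale of the distances.

**Theorem 1.** *Let $d^1,d^2$ be metrics on $V$, let $D>0$, and let $\bar q$ be a positive integer. Suppose that $\bar y\in\mathbb Z_+^V$ satisfies*

$$\bar y(V_h(i,D/2))\le\bar q,\qquad\forall i\in V,\ h\in\{1,2\}.$$

*Then $\bar y$ is a sum of $\bar q$ incidence vectors of $(D/\Gamma)$-dispersed sets, where $\Gamma=2^{18}$. Consequently,*

$$X(D)\subseteq P(D)\subseteq X(D/\Gamma).$$

*The decomposition can be found in expected time polynomial in $\bar q$ and the input size. Given $w\in\mathbb Q^V$, a $(D/\Gamma)$-dispersed set $S$ with $w(S)\ge w^{\mathsf T}\bar y/\bar q$ can be found in expected polynomial time, even if $\bar q$ is encoded in binary.*

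*Proof.* Start from the $\bar q$-admissible vector $\bar y$. Apply Proposition 6 recursively until every part has a parameter of at most $\rho$. This takes fewer than $\bar q$ splits, and the final parameters sum to $\bar q$. Applying Proposition 4 to each part gives the decomposition.

Every vertex of $P(D)$ is rational and hence of the form $\bar y/\bar q$. Together with Proposition 1, this gives the inclusions.

For the last assertion, use Algorithm 1. In every split, $w^{\mathsf T}y/q$ is a convex combination of $w^{\mathsf T}y^1/q_1$ and $w^{\mathsf T}y^2/q_2$, so the retained ratio never decreases. There are at most $\lceil\log_2\bar q\rceil$ iterations. The best of the final $q$ sets has weight at least their average, which is $w^{\mathsf T}y/q$. ■

**Algorithm 1.** Rounding procedure

1. Construct the zones from $\bar y/\bar q$. Set $(y,q):=(\bar y,\bar q)$.
2. While $q>\rho$, split $y$ by Proposition 6 and replace $(y,q)$ by the pair $(y^\ell,q_\ell)$ with the larger value of $w^{\mathsf T}y^\ell/q_\ell$.
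3. Decompose $y$ by Proposition 4 and return a set of largest weight.

**Theorem 2.** *For every CDP instance whose distances are the minimum of two given metrics, the relaxation of (2)–(7) satisfies*

$$\mathrm{OPT}\le\mathrm{LP}\le\Gamma\cdot\mathrm{OPT}.$$

*A set with capacity at least $B$ and dispersion at least $\mathrm{LP}/\Gamma$ can be found in expected polynomial time. Both properties of the output hold for every outcome of the random choices.*

*Proof.* The first inequality holds because the formulation is correct. Compute a rational optimal solution of the relaxation, and let $k$ be the largest index with $z_k>0$. Then $D_k\ge\mathrm{LP}$. If $D_k=0$, return $V$.

Otherwise, the vector with entries $\bar x_i=x_{ik}/z_k$ belongs to $P(D_k)$ and satisfies $c^{\mathsf T}\bar x\ge B$. Its entries have a common denominator $\bar q$ of polynomial encoding length. Theorem 1, applied to $\bar y=\bar q\bar x$ and $w=c$, returns a $(D_k/\Gamma)$-dispersed set of capacity at least $B$. Hence, $\mathrm{OPT}\ge D_k/\Gamma\ge\mathrm{LP}/\Gamma$. ■

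*Remark 2.* The gap can be as large as 4. Take as $d^1$ the metric on twelve points in [18, Lemma 8]. Let $d^2$ be 0 within each of its four groups and 4 otherwise, and use unit capacities with $B=4$. That lemma gives $\mathrm{OPT}=1$, whereas the vector with all entries $1/3$ is feasible for the relaxation at distance 4.

## 4 | FURTHER CONSTRAINTS AND RELATED PROBLEMS

We now apply these results to the two directions mentioned at the end of [15], and then to partitions. In this section, a *single metric* means one metric $d$ that is positive on distinct nodes. Its largest value is denoted by $D_{\max}$.

### 4.1 | Quotas

Let $V$ be partitioned into groups $U_1,\dots,U_m$, with integer quotas $0\le\underline p_g\le\overline p_g\le|U_g|$. For a given integer $p\ge2$, consider the constraints

$$c(S)\ge B,\qquad|S|=p,\qquad\underline p_g\le|S\cap U_g|\le\overline p_g,\quad g=1,\dots,m. \tag{12}$$

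**Corollary 1.** *For a single metric, if (12) is feasible, one can find in expected polynomial time a set that satisfies (12) and whose dispersion is within a factor $\Gamma$ of the best among such sets.*

*Proof.* Give group $g$ a total of $\overline p_g$ slots, of which $\underline p_g$ are mandatory and the rest optional. Let $\overline p=\sum_g\overline p_g$. The *sites* are the nodes of $V$ and $\overline p-p$ dummies. Each dummy is at distance $D_{\max}$ from all other sites.

We construct a CDP instance whose nodes are pairs of a site and a slot. Let $M=c(V)+1$. Each $i\in U_g$ is paired with every slot of group $g$, with capacity $M+c_i$. Each dummy is paired with every optional slot, with capacity $2M$. The first metric is the distance between sites. The second is 0 for equal slots and $D_{\max}$ otherwise. The demand is $B+M(2\overline p-p)$.

A set of pairs with positive dispersion uses each site and each slot at most once. If it uses the original nodes $S$, its capacity is

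$$c(S)+M\cdot(\text{number of slots used}+\text{number of dummies used}).$$

Since $c(S)<M$, it covers the demand if and only if it uses all slots and all dummies and $c(S)\ge B$. In that case, $S$ satisfies (12) and has the same dispersion as the set of pairs.

Conversely, every $S$ satisfying (12) arises in this way: assign its nodes to mandatory slots first, and give the unused slots to the dummies. The two optimal values are therefore equal and positive, and Theorem 2 applies. ■

If $p$ is not prescribed, one can try all its values. Fair max-min diversification is the case of unit capacities, $\underline p_g=\overline p_g$, and $B=p$.

### 4.2 | Connections with the $p$-center problem

A service radius can be imposed together with the demand, even if it is measured in a different metric.

**Corollary 2.** *Consider a single metric $d$ on $V$, a finite set $J$ of clients, a metric $\delta$ on $V\cup J$, and a radius $r$. Suppose that some $D$-dispersed set of $p\ge2$ nodes covers the demand and has a node within $\delta$-distance $r$ of every client. Then one can find in expected polynomial time a $(D/\Gamma)$-dispersed set of $p$ nodes that covers the demand and has a node within $\delta$-distance $3r$ of every client.*

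*Proof.* As in [11], select a maximal family of clients at pairwise $\delta$-distances greater than $2r$. For each selected client, form a group from the nodes within $\delta$-distance $r$ of it, with lower quota 1. These groups are disjoint. The remaining nodes form a group with lower quota 0, and all upper quotas equal the group sizes.

The assumed set satisfies these quotas, so Corollary 1 applies. Every client is within $2r$ of a selected client and hence within $3r$ of the resulting set. ■

Theorem 1 also gives a metric version of König's equality between matchings and vertex covers.

**Corollary 3.** *For any two metrics on $V$, any $D>0$, and any integer $p\ge1$, there is a $(D/\Gamma)$-dispersed set of $p$ nodes, or $V$ is covered by at most $p-1$ balls $V_h(i,D)$, each taken in either metric.*

*Proof.* If there is no such set, Theorem 1 gives $\max\{x(V):x\in P(D)\}\le p-1$. The bounds $x_i\le1$ follow from (1). By LP duality, there are $\lambda^1,\lambda^2\in\mathbb R^V_+$ with $\lambda^1(V)+\lambda^2(V)\le p-1$ such that the numbers $\alpha_h(i)=\lambda^h(V_h(i,D/2))$ satisfy $\alpha_1(i)+\alpha_2(i)\ge1$ for all $i$.

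We use the filtering idea of [7]. For each $h$, scan the nodes by nonincreasing $\alpha_h$. An unassigned node $i$ becomes a center and receives all unassigned nodes of $V_h(i,D)$. The balls of radius $D/2$ around the centers are disjoint, so the $\alpha_h$-values of the centers sum to at most $\lambda^h(V)$.

Form a bipartite graph with one edge per node, joining its two centers. The values at the centers are a fractional vertex cover of total value at most $p-1$. By (F2), there is a vertex cover with at most $p-1$ centers. Their balls of radius $D$ cover $V$. ■

Such a cover certifies that no $2D$-dispersed set has $p$ nodes.

### 4.3 | Partitions into dispersed sets

In the maximum dispersion problem [8], all nodes are distributed among $q$ classes subject to balance requirements. The dispersion of a partition is the smallest distance between two nodes of the same class. Let $q<n$, and let $D^*$ be the best dispersion of a partition into $q$ classes when no balance is required.

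**Corollary 4.** *For two metrics, a partition into $q$ classes with dispersion at least $D^*/\Gamma$ can be found in expected polynomial time. For a single metric and a partition of $V$ into groups $U_1,\dots,U_m$, one can also ensure that, within each group, any two classes differ by at most 1 in size and by at most $\max_ic_i$ in capacity.*

*Proof.* Let $D$ be the largest distance value for which every ball of radius $D/2$ has at most $q$ nodes. Proposition 1 gives $D\ge D^*$. If $D=0$, any partition suffices. Otherwise, apply Theorem 1 to the vector of ones.

For the second assertion, choose $D$ in the same way for the single metric, so that $D>0$. Sort each group by nonincreasing capacity and cut it into consecutive blocks of $q$ nodes, the last possibly smaller. Define a second metric as 0 within a block and $D_{\max}$ otherwise. Its balls of radius $D/2$ are the blocks, so Theorem 1 applies.

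Every class receives exactly one node from each full block and at most one from the last block of a group. This proves the bound on sizes. Within a group, the node that one class receives from a full block has at least the capacity of any node that another class receives from the next block. Summing these comparisons leaves only one node from the first block, which proves the bound on capacities. ■

## 5 | CONCLUDING REMARKS

We have shown that the ball inequalities of two arbitrary metrics retain the integrality and decomposition properties of bipartite matching, up to a constant factor in the distances. This gives a formulation with bounded gap and an approximation algorithm for the CDP with two metrics, or with one metric and group quotas, without any loss in the demand. Proposition 2 shows that the algorithmic result does not extend to three metrics under standard complexity assumptions.

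The constant $2^{18}$ is far too large to be a practical guarantee, and we have not tested the formulation computationally. Its worst-case gap lies between 4 and $2^{18}$, and determining it is the most immediate open question. A second question concerns facilities that occupy two sites in one metric space. That problem contains nonbipartite matching, and our splitting does not preserve the odd-set inequalities it would require. Finally, our method needs the two metrics as part of the input. We do not know whether a constant factor is attainable when only their entrywise minimum is given.
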